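\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Four $Z$-eigenpairs of a symmetric tensor are easy to compute, and five are PPAD-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real symmetric tensor of even order and dimension $n$ has at least $n$ $Z$-eigenpairs, as a symmetric matrix does. We determine how many of them can be computed efficiently. For every even order $m\ge4$, we first give a globalization of the feasible Newton method that finds four separated eigenpairs with residual $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. We then prove that finding five is PPAD-complete when $\varepsilon$ is inverse polynomial. In the hard tensors, four eigenpairs are known in advance and every other eigenpair, whatever its eigenvalue or Morse index, encodes a Brouwer fixed point. This property survives all perturbations of inverse polynomial size. Hence no method finds five eigenpairs even in smoothed polynomial time, unless PPAD has randomized polynomial time algorithms.
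\end{abstract}

\section{Introduction}\label{intro}

Denote by $\mathbb S^{[m,n]}$ the space of real symmetric tensors $\A=(a_{i_1\ldots i_m})$ of order $m$ and dimension $n$. Such a tensor defines the form
\[
\A x^m=\sum_{i_1,\ldots,i_m=1}^n a_{i_1\ldots i_m}x_{i_1}\cdots x_{i_m},
\]
whose gradient is written $m\A x^{m-1}$. Let $\B$ be the unit sphere of $\R^n$.

\begin{definition}{\rm(\cite{Lim,Qi})}
A pair $(x,\lambda)\in\B\times\R$ with $\A x^{m-1}=\lambda x$ is a $Z$-eigenpair of $\A$, and $x$ is a $Z$-eigenvector.
\end{definition}

The eigenvectors are the critical points of $\phi(x)=\frac1m\A x^m$ on $\B$, that is, the zeros on $\B$ of
\[
F(x)=\A x^{m-1}-\A x^m\cdot x .
\]
Let $H(x)$ be the compression of $F'(x)$ to $x^\perp$. The \emph{index} of an eigenvector $x$ is the number of negative eigenvalues of $H(x)$. We count $x$ and $-x$ as one eigenpair. A tensor of odd order may have only one eigenpair, as the form $x_1\|x\|^{m-1}$ shows. For even order, Chang, Pearson and Zhang \cite{CPZ} proved that there are always at least $n$.

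There is a large gap between this existence theorem and the available algorithms. The shifted power method of Kolda and Mayo \cite{KM} is globally convergent, but its stable limits are the local extrema of $\phi$. Jaffe, Weiss and Nadler \cite{JWN} showed that a Newton correction method converges locally to every nondegenerate eigenpair, and observed that random restarts typically find all eigenpairs of small tensors. Li, Bai and Xu \cite{LBX} globalized the feasible Newton method by line searches on $\phi$ and on $\|F\|^2$, with the aim of finding one eigenpair. The semidefinite method of Cui, Dai and Nie \cite{CDN} and the homotopy method of Chen, Han and Zhou \cite{CHZ} aim at the whole spectrum and have no polynomial bound.

On the negative side, Hillar and Lim \cite{HL} proved hardness for problems such as finding an eigenvector with a prescribed eigenvalue or enumerating all eigenvectors. Hardness results for critical points on other domains appear in \cite{AH,FGHS}. These results do not cover the case in which any few eigenpairs, at moderate accuracy, will do. So the following question remains. How many eigenpairs can a globally convergent method be guaranteed to find in polynomial time?

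To count approximate eigenvectors we must ask them to be separated. The natural scale is $\sqrt\varepsilon$, since a perturbation of size $\varepsilon$ can merge two eigenvectors at that distance.

\begin{definition}\label{def:Z}
Fix an even $m\ge4$ and let $r\le5$. An instance of ${\rm Z}(r)$ consists of a rational $\A\in\mathbb S^{[m,n]}$ with $n\ge r$ and $\|\A\|\le1$, and a positive integer $1/\varepsilon$ written in unary. A solution consists of $x^1,\ldots,x^r\in\B$ with
\[
\|F(x^i)\|\le\varepsilon,\qquad \|x^i\pm x^j\|\ge c_m\sqrt\varepsilon\quad(i\ne j).
\]
The constant $c_m>0$ depends only on $m$ and is specified in Section \ref{sec:four}.
\end{definition}

We prove that ${\rm Z}(4)$ can be solved in polynomial time (Theorem \ref{th:four}) and that ${\rm Z}(5)$ is PPAD-complete (Theorem \ref{th:five}). The class PPAD \cite{Pap} captures the computation of Brouwer fixed points and Nash equilibria. Thus, unless those problems are tractable, the answer is exactly four, for every even order $m\ge4$. The hardness does not rest on the convention in Definition \ref{def:Z}. It also holds for approximating five distinct exact eigenpairs of a randomly perturbed tensor (Corollary \ref{cor:smoothed}).

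The main work is the hardness proof. We start from a Hermitian form on $\C^N$, whose critical set on the sphere consists of $N$ circles. Every circle except the lowest and the highest has at least two ascending and two descending directions. We use them to make the function appear to descend, or to ascend, all the way around the circle, like an impossible staircase. The illusion fails only at the solutions of a planar Brouwer problem. We then realize all $N-2$ staircases by a single quartic form, without creating any easily found critical point. The two extreme circles split into the four easy eigenpairs.

Several ingredients have precedents. Bisection for mountain passes was used by Barutello and Terracini \cite{BT}. Pushing a family of points off a critical point of high index is classical in critical point theory \cite{LS}. We use the averaging device of Daskalakis, Goldberg and Papadimitriou \cite{DGP}, and Gray codes to contain an unreadable bit as in \cite{FFL}. Our auxiliary coordinates are modelled on the perturbation gadgets of Kempe, Kitaev and Regev \cite{KKR}.

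Section \ref{sec:four} gives the method for four eigenpairs and shows that ${\rm Z}(5)$ lies in PPAD. Section \ref{sec:five} proves hardness. Section \ref{sec:con} concludes.

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors and for the operator norm of matrices, and $[N]=\{1,\ldots,N\}$. The subvector of $x$ with indices in $W$ is $x_W$. The Euclidean gradient is $\nabla$, and the gradient along a unit sphere is $\grad$.

\section{A feasible Newton method for four eigenpairs}\label{sec:four}

In this section, ``polynomial'' refers to the input length and $1/\varepsilon$. We first quantify the local Newton method, and then construct starting points that lead it to new eigenpairs.

\subsection{The local Newton method}

For $x\in\B$ and $d\in x^\perp$, put $x(d)=(x+d)/\|x+d\|$ and $\psi_x(d)=\phi(x(d))$. The gradient and Hessian of $\psi_x$ at $0$ are $F(x)$ and $H(x)$. For $\|d\|\le1$ we have $\|F(x(d))\|\le2\|\nabla\psi_x(d)\|$. The function $\phi$ is $1$-Lipschitz.

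Fix $M\ge1$, depending only on $m$, that bounds the second and third derivatives of $\psi_x$ for $\|d\|\le1$, and the Lipschitz constants of $F$ and of the ordered eigenvalues of $H$. Set
\[
c_m=\frac1{20\sqrt M},\qquad \delta=c_m\sqrt\varepsilon .
\]
The feasible Newton iteration with unit steplength \cite{JWN,LBX} is
\begin{equation}\label{newton}
x_{k+1}=x_k(d_k),\qquad d_k=-H(x_k)^{-1}F(x_k).
\end{equation}
Call an eigenvector \emph{regular} if all eigenvalues of $H$ there have modulus at least $10M\delta$. By Taylor's formula, no other eigenvector lies within $2\delta$ of a regular one.

\begin{lemma}\label{lem:newton}
Let $x\in\B$ and $\|F(x)\|\le\delta^2$.
\begin{itemize}
\item[\rm(i)] If $H(x)$ has a unit eigenvector $e$ whose eigenvalue has modulus at most $40M\delta$, then the points $x(2j\delta e)$, $j=-2,\ldots,2$, satisfy the conditions of Definition \ref{def:Z} with $r=5$.
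\item[\rm(ii)] If all eigenvalues of $H(x)$ have modulus at least $20M\delta$, then (\ref{newton}) converges quadratically from $x$ to a regular eigenvector $\bar x$. Moreover, $\|\bar x-x\|\le\|F(x)\|/\delta$, and $H(\bar x)$ has the same inertia as $H(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), Taylor's formula bounds the residuals by $2(1+160M+8M)\delta^2<\varepsilon$, and the mutual distances exceed $\delta$.

In (ii), as long as the moduli stay above $10M\delta$ we have
\[
\|d_k\|\le\frac{\|F(x_k)\|}{10M\delta},\qquad
\|F(x_{k+1})\|\le M\|d_k\|^2\le\frac{\|F(x_k)\|^2}{100M\delta^2}.
\]
The total displacement is then at most $\|F(x)\|/(9M\delta)$, so the eigenvalues change by at most $\delta/9$. The claim follows by induction.
\end{proof}

We keep a set $S=-S$ of at most four pairs of regular eigenvectors. To \emph{make progress} means to find five points as in (i), or a regular eigenvector outside $S$. By Lemma \ref{lem:newton}, we make progress from any $x$ with
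\begin{equation}\label{progress}
\|F(x)\|\le\delta^2\quad\mbox{and}\quad\|F(x)\|<\delta\,\dist(x,S).
\end{equation}
A regular eigenvector and the negative spectral subspace of $H$ at it can be computed to any number of bits in polynomial time. We therefore treat them as known. The two cases of the lemma overlap, and the tests below also have slack, so rational approximations suffice throughout.

We also use the usual \emph{second order descent}. If $\|F(x)\|>\delta^4$, move to $x(-F(x)/M)$. Otherwise, if $H(x)$ has an eigenvalue below $-\delta$, move to $x(\delta e/M)$, where $e$ is a corresponding unit eigenvector with $e^TF(x)\le0$. The function $\phi$ is nonincreasing along each arc and drops by an inverse polynomial amount, so the process stops in polynomial time. Lemma \ref{lem:newton} then gives five points, or a regular eigenvector of index $0$ within $\delta^3$ of the last iterate.

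\subsection{A deformation lemma and the global method}

Call a map $X:[-1,1]^k\to\B$ \emph{tame} if it can be evaluated to any number of bits in polynomial time and the logarithm of its Lipschitz constant is polynomially bounded.

\begin{lemma}\label{lem:deform}
Let $k\in\{1,2\}$, and let $c\in(0,1)$ be inverse polynomial. Suppose that every $p\in S$ with $\phi(p)>\ell$ has index greater than $k$. Let $X$ be tame, with $\phi\circ X\le\ell$ on the boundary of the cube. Then one can construct a tame $X'$, within $c$ of $X$ on the boundary, such that from any $s$ with $\phi(X'(s))>\ell+c$ we make progress in polynomial time.
\end{lemma}

\begin{proof}
Let $r$ be a sufficiently small constant multiple of $\min\{c,\delta^2\}$, and let $\zeta=\delta^2r^2/(40M)$. Define $D(x)=x(-\chi F(x)/M)$, where $\chi\in[0,1]$ is a piecewise linear function of $\phi(x)$, equal to $0$ below $\ell+c/4$ and to $1$ above $\ell+c/2$. Then
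\[
\phi(D(x))\le\phi(x)-\chi\|F(x)\|^2/(2M).
\]
We modify $X$ in stages. Say that the current map has \emph{ceiling} $\lambda$ if, whenever the value of $\phi$ at the image of $s$ exceeds $\lambda$, one of the earlier images of $s$ satisfies (\ref{progress}). Initially $1$ is a ceiling.

Given a ceiling $\lambda>\ell+c$, let $\lambda'$ be the largest of $\ell+c-\zeta$ and the numbers $\phi(p)\le\lambda+\zeta$, $p\in S$. One round consists of three operations.

(a) Apply $D$ a sufficiently large number $O(\delta^{-2}\zeta^{-2})$ of times. An orbit that starts at a value at most $\lambda$ and ends above $\lambda'+\zeta$ contains a point with $\|F\|<\delta\zeta/2$. Its value differs by more than $\zeta$ from every value on $S$, so (\ref{progress}) holds. The ceiling is now $\lambda'+\zeta$.

(b) Treat in turn each $p\in S$ with $\phi(p)>\ell+c/2$. Let $E$ be the negative spectral subspace of $H(p)$, and choose orthonormal coordinates whose first $k+1$ axes lie in $E$. Triangulate the cube with an exponentially small mesh. Round the images of the vertices to multiples of $2^{-B}$, interpolate linearly, add $(\theta,\ldots,\theta^{k+1},0,\ldots,0)$, and normalize. Here $B$ is polynomial and $\theta=2^{-C_0B}$ for a large constant $C_0$. We arrange that the map changes by at most $\zeta/20$.

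Before the shift, the first $k+1$ coordinates on each simplex satisfy a nontrivial affine equation with integer coefficients of size $2^{O(B)}$. A nonzero integer polynomial of degree at most $k+1$ with such coefficients has modulus at least $\theta^{k+1}/2$ at $\theta$. Hence the projection of the new map onto $E$ has norm at least $2^{-O(B)}$ everywhere.

Now write the points near $p$ as $p(v+w)$, with $v\in E$ and $w\perp E$. Where $\|v\|<\min\{r,2r-\|w\|\}$, stretch $v$ to that length. The lower bound on $\|v\|$ keeps the map tame. Since $v^TH(p)v<0$ and $v^TH(p)w=0$, stretching raises $\phi$ by $O(r^3)$ at most.

After all $p$ have been treated, the ceiling is $\lambda'+2\zeta$, and the image has distance at least $r/2$ from each treated point.

(c) Apply $D$ once. If the old value is at most $\lambda'+2\zeta$ and the new one exceeds $\max\{\lambda'-2\zeta,\ell+c\}$, then $\|F\|^2\le8M\zeta<(\delta r/2)^2$ at the old point. That point is at distance at least $r/2$ from all of $S$, so (\ref{progress}) holds. The ceiling is now $\max\{\lambda'-2\zeta,\ell+c\}$.

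Each round reaches $\ell+c$ or removes one of the at most four values on $S$ from further consideration. So five rounds suffice. Only a bounded number of interpolations occur, and hence the final map is tame. Boundary points are moved only by the interpolations, by at most $2\zeta$ in total, because they stay below $\ell+c/4$.
\end{proof}

Suppose that $S$ contains a point of index $0$ but none of index $1$. Let $a\in S$ have the largest value among those of index $0$. Apply Lemma \ref{lem:deform} to a half great circle from $a$ to $-a$, with $\ell=\phi(a)$ and $c=\delta^3/2$. The new path crosses the annulus
\begin{equation}\label{annulus}
\{a(d):\ \delta/2\le\|d\|\le\delta\},
\end{equation}
on which $\phi\ge\ell+\delta^3$. As the path is tame, bisection on $\|X'(s)-a\|$ finds a point of the path in (\ref{annulus}) in polynomial time, and we make progress. Replacing $\A$ by $-\A$ turns index $j$ into $n-1-j$. This leads to Algorithm \ref{alg}.

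\begin{algorithm}[!htbp]
\caption{(A global Newton method for four eigenpairs).}\label{alg}
\begin{algorithmic}[1]
\STATE Let $S:=\emptyset$.
\WHILE{$S$ has fewer than five pairs and lacks one of the indices $0,1,n-2,n-1$}
\STATE If index $0$ is missing, run second order descent. Otherwise, if index $1$ is missing, run the deformation and bisection above. If neither is missing, do the same for $-\A$.
\STATE Apply Lemma \ref{lem:newton} to the point that makes progress. In case (i), return the five points. In case (ii), add $\pm\bar x$ to $S$.
\ENDWHILE
\STATE Return an approximation of one point from each pair in $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:four}
Algorithm \ref{alg} solves ${\rm Z}(4)$ deterministically in polynomial time. Unless case {\rm(i)} of Lemma \ref{lem:newton} occurs, it gives starting points from which (\ref{newton}) converges quadratically to at least four distinct eigenpairs.
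\end{theorem}

\begin{proof}
Each pass takes polynomial time and makes progress, so there are at most five passes. The four indices are distinct when $n\ge4$. Distinct regular eigenvectors are at least $2\delta$ apart.
\end{proof}

All eigenvectors of a generic tensor are nondegenerate \cite{Hu,JWN}. For such a tensor, case (i) does not occur once $\varepsilon$ is small enough.

\subsection{A fifth eigenpair from a Brouwer fixed point}

We use the following fact \cite[Proposition 2.2]{EY}. Suppose that a self-map of a cube can be evaluated to any number of bits in polynomial time and has an at most exponential Lipschitz constant. Then finding a point that it moves by less than a tolerance given in binary is in PPAD.

\begin{proposition}\label{prop:in}
${\rm Z}(5)$ belongs to PPAD. In particular, it always has a solution.
\end{proposition}

\begin{proof}
Run Algorithm \ref{alg}. We are done unless $S$ consists of exactly four pairs, of indices $0,1,n-2,n-1$. The last two indices are at least $3$. Let $a,b\in S$ have indices $0,1$, and let $e$ be a unit eigenvector for the negative eigenvalue of $H(b)$. Put $\ell=\phi(b)$. On the box
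\[
\Omega=\{b(se+v):\ |s|\le\delta^2,\ v\perp e,\ \|v\|\le\delta\},
\]
Taylor's formula gives $\phi\ge\ell-M\delta^4+4M\delta\|v\|^2$.

Define $\Theta:\B\to\C$ to be $1$ outside $\Omega$, and
\[
\Theta=1+\min\{1,2-2\|v\|/\delta\}\big(\exp(\ii\pi(1+s/\delta^2))-1\big)\quad\mbox{on }\Omega .
\]
This map has Lipschitz constant $O(\delta^{-2})$. If $|\Theta(x)|\ne1$, then $\phi(x)>\ell+\delta^3/2$.

Run second order descent from both points $b(\pm\delta e)$, where $\phi\le\ell-4M\delta^3$. Unless we make progress, both paths lead to $\{a,-a\}$. They stay below $\ell-3M\delta^3$, so they miss $\Omega$, and $\phi(a)<\ell$. Join them by the arc through $b$. If the resulting path has different endpoints, append its antipodal image. We obtain a loop $\Gamma$ of polynomially many arcs, on which $\phi\le\ell$, and which crosses $\Omega$ once, along its axis.

Parametrize $\Gamma$ by the boundary of $[-1,1]^2\subset\C$ so that the argument of $\Theta(\Gamma(y))$ is within $\pi/8$ of that of $y$. Choose $q\in\Omega$ with $\phi(q)>\ell+\delta^3$. It is at distance more than $\delta^3$ from $\Gamma$. Hence coning $\Gamma$ to $-q$ and normalizing gives a tame map $X$ on the square.

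Apply Lemma \ref{lem:deform} with $k=2$ and with $c$ a small constant multiple of $\delta^3$. The field $\Theta\circ X'$ points strictly outward on the boundary, with a constant margin. Consider the projection of $y-\Theta(X'(y))$ onto the square. A sufficiently accurate fixed point of this map has $|\Theta(X'(y))|<1$, and therefore $\phi(X'(y))>\ell+c$. From it we make progress, which solves ${\rm Z}(5)$.
\end{proof}

\section{Hardness of the fifth eigenpair}\label{sec:five}

We reduce from the following problem, which Chen and Deng \cite{CD} proved to be PPAD-complete.

\medskip\noindent
{\bf 2D-Brouwer.} A Boolean circuit colours the grid $\{0,\ldots,2^\ell-1\}^2$ with the vectors $(0,1)$, $(1,0)$ and $(-1,-1)$. The bottom side has the first colour, the rest of the left side has the second, and the rest of the boundary has the third. Find a unit square whose corners carry all three colours.
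\medskip

From now on, ``polynomial'' refers to the size of this instance. The letter $K$ denotes a polynomially bounded number that may change from line to line. Our aim is the following statement.

\begin{theorem}\label{th:hard}
Fix an even $m\ge4$. To each instance of 2D-Brouwer one can associate polynomially bounded $n$ and $\Lambda$, and a tensor $\A\in\mathbb S^{[m,n]}$ with $\|\A\|\le1/2$, computable to any inverse polynomial accuracy in polynomial time, such that:
\begin{itemize}
\item[\rm(i)] Four coordinate vectors $v^1,\ldots,v^4$ are eigenvectors of indices $0,1,n-2,n-1$, and $\|H(v^i)^{-1}\|\le\Lambda$.
\item[\rm(ii)] If $x\in\B$ and $\|F(x)\|\le1/\Lambda$, then either $x$ is within $\Lambda\|F(x)\|$ of some $\pm v^i$, or a solution of the instance can be computed from $x$ in polynomial time.
\end{itemize}
\end{theorem}

Below, ``smooth'' means $C^2$, and all steps and cutoffs are fixed piecewise polynomials. Call a function \emph{simple} if it is a sum of polynomially many terms of the following kind. Each term is a smooth, polynomial time computable function of a bounded number of variables, whose derivatives of order at most two are polynomially bounded on balls of polynomial radius.

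\subsection{A noisy circuit with two inputs}

\begin{lemma}\label{lem:circuit}
Let $\alpha=1/100$. One can construct a polynomially bounded $L$ and functions
\[
g_l(y,u_1,\ldots,u_{l-1})\in[-3,3]\quad(l\in[L]),\qquad w(u)\in[-5,5]^2,
\]
where $y\in\R^2$ and $u\in\R^L$. Each is smooth, depends on a bounded number of variables, and has uniformly bounded first and second derivatives. A solution of the instance can be read from any $(y,u)$ with
\begin{equation}\label{sol}
|u_l-g_l|\le\alpha\quad(l\in[L]),\qquad\|y-w(u)\|_\infty\le\alpha .
\end{equation}
\end{lemma}

\begin{proof}
Regard $u_l$ as a register that holds the output of the gate $g_l$ up to an error $\alpha$. Let $\kappa:\R\to[-2,2]$ be the identity on $[0,1]$, with $0\le\kappa'\le1$. Let $\tau:\R\to[0,1]$ equal $1$ on $[0.3,0.7]$ and $0$ outside $[0.2,0.8]$. For each $i=1,2$, introduce registers
\[
s_1\approx\kappa(y_i),\qquad s_{k+1}\approx\tau(s_k)\quad(k<\ell).
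\]
If $s_k\in[0.3,0.7]$, then the later registers are within $\alpha$ of $1,0,0,\ldots$. So at most one register lies in this interval. Comparing the registers with thresholds in $(0.3,0.7)$ thus gives at most two bit strings, and they are consecutive in the reflected Gray code. If $y_i\le0$, the string is $00\ldots0$, which encodes $0$. If $y_i\ge1$, it is $10\ldots0$, which encodes $2^\ell-1$.

Take twenty smooth steps from $0$ to $1$ with disjoint transition intervals in $(0.3,0.7)$. Apply each step to the $2\ell$ registers, and feed the results to its own copy of a circuit that decodes the Gray code and computes the colour. Implement the Boolean gates, and the conversion to a vector in $[-1,1]^2$, by functions that are constant near Boolean inputs. At least eighteen copies receive bits up to the error $\alpha$. They compute the true colours of corners of one unit square. Let $d^*$ be the mean of their outputs, and let $d$ be the mean of all twenty outputs.

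The last two gates compute $\kappa(y_i)+d_i$. Let $w$ return these two registers, smoothly truncated outside $[-4,4]$. Then (\ref{sol}) gives $|y_i-\kappa(y_i)-d_i|\le2\alpha$.

By the boundary colouring, $(y_i-\kappa(y_i))d^*_i\le0$. If the correct copies saw at most two colours, then $\|d^*\|_\infty\ge1/3$. For some $i$ we would have $|y_i-\kappa(y_i)-d_i|\ge0.9/3-0.1>2\alpha$. So they see all three colours, and rounding the registers reveals a solution.
\end{proof}

\subsection{A periodic function with hidden critical points}

Put $\beta=\alpha^2/1400$, $T=L+2$, $\xi=(y,u)$ and $E_0(\xi)=\|u\|^2-\beta\|y\|^2$. As a function of $(t,\xi)\in(\R/T\mathbb Z)\times\R^{L+2}$, the form $E_0$ has a circle of critical points. The next lemma hides this circle.

\begin{lemma}\label{lem:stair}
There are a polynomially bounded $K_0$ and a simple function $G(t,\xi)$, with all terms $T$-periodic in $t$, such that
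\[
|G|+|\partial_tG|\le K_0(1+\|\xi\|),\qquad\|\nabla_\xi G\|\le K_0 .
\]
Moreover, for $E=E_0+G$, the inequality $\|\nabla E(t,\xi)\|\le1/K_0$ implies (\ref{sol}).
\end{lemma}

\begin{proof}
Let $a=\alpha^2/10$. We construct a family $E_t$, $0\le t\le T$, that leads from $E_0$ to $E_0+a$ and has the following property:
\begin{equation}\label{stair}
\mbox{if }\|\nabla_\xi E_t\|\le\varepsilon_0<\beta\mbox{ and (\ref{sol}) fails, then }\partial_tE_t\le K\varepsilon_0 .
\end{equation}
The family will be constant near $t=0$ and $t=T$. Then $E=E_t-at/T$ is smooth and periodic. Under the hypothesis of (\ref{stair}) it satisfies $\partial_tE\le K\varepsilon_0-a/T$, which gives the last assertion.

Let $\iota:\R\to[-7,7]$ be the identity on $[-6,6]$, with $0\le\iota'\le1$. Define a truncated square
\[
\Gamma(z,g)=z^2-2\iota(z)g+g^2 .
\]
It equals $(z-g)^2$ for $|z|\le6$, and it is always at least $(|z|-|g|)^2$. For $|g|\le5$, the derivative $\partial_z\Gamma$ has the sign of $z-g$, and it has modulus at least $2$ when $|z|\ge6$. Let $\chi$ be a nondecreasing smooth step, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$.

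\emph{Phase 1: switch on the gates.} For $0\le t\le L$, let
\[
E_t=\sum_l\Gamma\big(u_l,\chi(t-l+1)g_l\big)-\beta\|y\|^2 .
\]
For $t\in[l-1,l]$ the later gates are off, so $u_l$ occurs only in the $l$-th term. A small gradient forces $|u_l|<6$, and then $\partial_tE_t=-\chi'g_l\,\partial_{u_l}E_t$. This proves (\ref{stair}) in this phase.

\emph{Phase 2: forget the circuit.} Let $R=190L/\alpha^2$, and put
\[
\vartheta(z)=\sqrt{1+z^2}-1,\qquad\varrho(z)=\sqrt{R^2+z^2}-R,\qquad
\omega=\varrho^2+\varrho=z^2-(2R-1)\varrho .
\]
For $|z|\le5$ we have $\omega(z)\le19/R$. For $|z|\ge5$ we have $\varrho+\frac12\le|z|-4$, and so $\omega(z)\le(|z|-4)^2$. Also, $z\omega'(z)\ge z^2/R$. For $s\in[0,1]$, define
\[
\widehat E_s=a+\sum_l\big(s\omega(u_l)+(1-s)u_l^2\big)
-\sum_{i=1}^2\big(\beta\Gamma(y_i,sw_i)+s\vartheta(y_i-sw_i)\big).
\]
On $[L,L+1]$, let $E_t=E_L+\chi(t-L)(\widehat E_1-E_L)$. Since $\Gamma(y_i,w_i)\ge y_i^2-70$,
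\[
E_L-\widehat E_1\ge\sum_l\big(\Gamma(u_l,g_l)-\omega(u_l)\big)+\sum_i\vartheta(y_i-w_i)-140\beta-a .
\]
Each term of the first sum is at least $-19/R$. It is at least $\alpha^2-19/R$ if $|u_l-g_l|>\alpha$. Each term of the second sum is nonnegative, and it is at least $\alpha^2/3$ if $|y_i-w_i|>\alpha$. Thus, if (\ref{sol}) fails,
\[
E_L-\widehat E_1\ge\alpha^2/3-3\alpha^2/10>0,
\]
and $\partial_tE_t\le0$.

\emph{Phase 3: return.} On $[L+1,T]$, let $E_t=\widehat E_s$ with $s=1-\chi(t-L-1)$. Both terms of $-\partial_{y_i}\widehat E_s$ have the sign of $y_i-sw_i$. A gradient of norm at most $\varepsilon_0$ therefore forces $|y_i|<6$ and $|y_i-sw_i|\le\varepsilon_0/(2\beta)$. The second sum in $\widehat E_s$ then contributes $O(\varepsilon_0)$ to the derivatives in $u$ and $s$. From $z\omega'(z)\ge z^2/R$ we get $|u_l|=O(R\varepsilon_0)$. Hence $|\partial_s\widehat E_s|\le K\varepsilon_0$, which proves (\ref{stair}).

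Finally, $\widehat E_0=E_0+a$. The bounds on $G$ hold because $\Gamma(z,g)-z^2$ for $|g|\le5$, $\omega(z)-z^2$ and $\vartheta(z)$ all have gradients of size $O(R)$.
\end{proof}

\subsection{Construction of the quartic form}

Let $N$ be a large multiple of $6$, put $n=2N$, and identify $\R^n$ with $\C^N$. Define
\[
\mu(x)=\sum_kk|x_k|^2,\qquad\Var(x)=\sum_k(k-\mu(x))^2|x_k|^2 .
\]
On the sphere, $\|\grad\mu\|=2\sqrt{\Var}$. The critical set of $\mu$ consists of the circles $|x_j|=1$.

Divide $[N]$ into three consecutive \emph{zones} $I_1,I_2,I_3$ of equal length. Let $\sigma_j=1$ on $I_1\cup I_2$ and $\sigma_j=-1$ on $I_3$. For $1<j<N$, $x_j=|x_j|e^{\ii\theta}\ne0$ and a small $\rho>0$, put
\[
t=\frac{T\theta}\pi,\qquad y=\frac{e^{-\ii\theta}x_{j-\sigma_j}}{\rho\sqrt\beta}\in\C=\R^2,\qquad
u_l=\frac{\sqrt l}\rho\re\big(e^{-\ii\theta}x_{j+\sigma_jl}\big).
\]
Let $\chi_0$ be a smooth step, equal to $0$ below $0.6$ and to $1$ above $0.8$. Set
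\[
h_j(x)=\rho^2\,\frac{\chi_0(|x_j|^2)}{|x_j|^2}\,G(t,y,u),\qquad
f_0=\mu+\sum_{1<j<N}\sigma_j|x_j|^2h_j .
\]
At each point of $\B$, at most one $h_j$ is nonzero. Where $|x_j|^2>0.8$, use $\theta$ and $e^{-\ii\theta}x_k$, $k\ne j$, as coordinates. Then
\begin{equation}\label{normal}
f_0=j+\sigma_j\rho^2E(t,y,u)+(\mbox{a quadratic form in the remaining coordinates}).
\end{equation}
By Lemma \ref{lem:stair}, $\|\grad(f_0-\mu)\|\le K\rho$, with $K$ independent of $\rho$ and $N$. Fix an inverse polynomial $\rho<1$ for which this bound is at most $1/10$. Put $\eta=\rho^2/(100K_0)$.

It remains to imitate $f_0$ by a quartic. New variables would bring new critical points, so the existing coordinates must also serve as auxiliary variables for one another. We first express $h_j$ through the inverse of a quadratic matrix. For an integer $P>L$, define the \emph{window} $W_j=[j-P,j+P]\cap[N]$.

\begin{lemma}\label{lem:inverse}
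There are a real symmetric matrix $Q_j(x)$ whose entries are quadratic forms in $x_{W_j}$, a real vector $b_j$, and a number $c_j$, such that on the unit sphere of $\C^{W_j}$
\[
\gamma I\preceq Q_j\preceq I,\qquad|\tilde h_j-h_j|\le\eta,\qquad\|\grad(\tilde h_j-h_j)\|\le\eta,
\]
where $\tilde h_j=c_j-b_j^TQ_j^{-1}b_j$. The numbers $1/\gamma$, $\|b_j\|$ and $|c_j|$ have polynomial bounds independent of $P$ and $N$. The order of $Q_j$ and the time to construct it are polynomial in $P$ and the instance size.
\end{lemma}

\begin{proof}
By periodicity and the cutoff, $h_j$ is a simple function of the real and imaginary parts of $x_j^2$ and of $x_k\bar x_j$, $|k-j|\le L$. Call these quadratic forms \emph{features}. They take values in $[-1,1]$.

Replace each term by its Bernstein polynomial of degree $D$ in each of its features. The error in $C^1$ is $O(D^{-1/2})$ times the $C^2$ norm, so a polynomial $D$ makes the total error at most $\eta/2$. The result is the expected payoff of the following experiment. Choose a term uniformly. For each of its features $q$, draw $D$ independent signs with mean $q$. Pay the value of the term at the empirical means, multiplied by the number of terms.

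Recording only the term and the running counts gives an acyclic Markov chain with polynomially many states. Its transition matrix $\Pi(x)$, with zero rows at terminal states, is affine in the features. Put $B=I-\Pi$. The entries of $B^{-1}$ are visiting probabilities, so they lie in $[0,1]$. If $e_0$ is the initial state and $g$ is the payoff vector, then the expected payoff is $g^T\pi$, where $\pi=B^{-T}e_0$ and $e_0^T\pi=1$.

For a small inverse polynomial $\eta'$, let
\[
Y=\frac1{\eta'}\Big(e_0-\frac{\eta'}2g\Big)\Big(e_0-\frac{\eta'}2g\Big)^T+\eta'I,\qquad U(x)=B^TY^{-1}B .
\]
Then the spectrum of $U$ lies in $[1/K,K]$, and
\[
\frac1{\eta'}-e_0^TU^{-1}e_0=\frac1{\eta'}-\pi^TY\pi=g^T\pi-\eta'\Big(\frac{(g^T\pi)^2}4+\|\pi\|^2\Big).
\]
For suitable $\eta'$, this is within $\eta$ of $h_j$ in $C^1$.

The matrix $U$ has degree four. To lower the degree, view $x=x_{W_j}$ as a real vector and put $R(x)=(x\otimes x)\otimes I$, so that $R^TR=I$ on the sphere. Write $B=B_0+B_1R$. Enlarging the window only adds zero columns to $B_1$, so $\|B_1\|$ does not depend on $P$. We have $U=U_0+R^TSR$, where $S=B_1^TY^{-1}B_1$ and each entry of $U_0$ is a constant plus a quadratic form. Choose a polynomially bounded $\lambda\ge\|S\|+1$, and let
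\[
\widetilde Q=\begin{pmatrix}U_0+\lambda I&R^T\\ R&(\lambda I-S)^{-1}\end{pmatrix}.
\]
The Schur complement of the lower block is $U$. By block factorization, the spectrum of $\widetilde Q$ lies in $[1/K,K]$ with $K$ independent of $P$, and the upper left block of $\widetilde Q^{-1}$ is $U^{-1}$. Multiply the constant terms of $\widetilde Q$ by $\|x_{W_j}\|^2$. Then take $Q_j=\widetilde Q/K$, $b_j=(e_0,0)/\sqrt K$ and $c_j=1/\eta'$.
\end{proof}

From here on, $K$ is always independent of $P$ and $N$. The letter $C$ denotes bounds that are polynomial in $P$ and the instance size, but independent of $N$. We choose $P$ larger than a suitable fixed power of all the $K$'s, and then $N$ larger than a suitable fixed power of all the $C$'s. Both are polynomially bounded.

After padding, all $Q_j$ have the same order $D_0$. Put $A_j(x)=\|x_{W_j}\|^2I-Q_j(x)$, so that
\begin{equation}\label{contraction}
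0\preceq A_j(x)\preceq(1-\gamma)\|x_{W_j}\|^2I\qquad\mbox{for all }x .
\end{equation}

Let $p_1=N/2$, $p_2=5N/6$ and $p_3=N/6$. Thus $p_a$ is the centre of the zone $I_{a+1}$, with subscripts taken modulo $3$. Let $Z_a$ be an interval of $(2P+1)D_0$ indices that starts at $p_a$ and extends away from $I_a$. Divide it into $2P+1$ blocks of length $D_0$.

For $j\in I_a$, let $z_j\in\C^{D_0}$ be the subvector of $x$ in the block numbered $j$ modulo $2P+1$. Indices that share a block have disjoint windows. Put $\Delta_j=p_a-j$, which has sign $\sigma_j$. Define
\begin{align*}
V_j&=-\Delta_j\,z_j^*A_j(x)z_j+\sigma_j\|x_{W_j}\|^2\Big(2\sqrt{|\Delta_j|}\,\re(\bar x_j\,b_j^Tz_j)+c_j|x_j|^2\Big),\\
f&=\mu+\sum_{1<j<N}V_j+\frac{(\re x_1)^2+(\re x_N)^2}N .
\end{align*}
Each $V_j$ is a quartic form. Sums over $j$ below omit $j=1$ and $j=N$.

We need one combinatorial property, which is the reason for using three zones:
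\begin{equation}\label{once}
\begin{array}{l}
\mbox{each unordered pair of indices occurs at most once as}\\
\mbox{a member of some $W_j$ together with an index of $z_j$.}
\end{array}
\end{equation}
Indeed, the block and the member of the window determine $j$. The roles cannot be reversed, because $Z_a$ meets only windows of zone $a+1$, whereas $Z_{a+1}$ meets no window of zone $a$.

\subsection{The critical points of the quartic form}

We often use polarization: a homogeneous polynomial map of degree at most four that is bounded by $K$ on the unit ball has first and second derivatives $O(K)$ there, in every dimension. Errors in vector equations are measured in the Euclidean norm.

\begin{lemma}\label{lem:local}
Suppose that $x\in\B$ and $\|\grad f(x)\|\le1/N$. Then there is $\nu\in\R$ with the following properties. Let $\mathcal J=\{k\in[N]:|k-\nu|\le P/2\}$ and $\hat x=x_{\mathcal J}/\|x_{\mathcal J}\|$. Then
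\[
\|x-\hat x\|\le K/P,\qquad\sum_k(k-\nu)^2|\hat x_k|^2\le K .
\]
Moreover, on the unit sphere of $\C^{\mathcal J}$, the function $\tilde f_0=\mu+\sum_{j\in\mathcal J}\sigma_j|x_j|^2\tilde h_j$ satisfies $\|\grad\tilde f_0(\hat x)\|\le K/P$.
\end{lemma}

\begin{proof}
\emph{Step 1: coarse concentration.} Differentiate $f$ along the tangent vector $((k-\mu)x_k)_k$, whose norm is $\sqrt{\Var}$. The derivative of $\mu$ is $2\Var$. The term $B_j=-\Delta_jz_j^*A_jz_j$ is quadratic in each of $z_j$ and $x_{W_j}$. For $j\in I_a$, its derivative is therefore
\[
2(p_a+j-2\mu)B_j+O\big(CN\|z_j\|^2\|x_{W_j}\|^2\big).
\]
Now $|\Delta_j(p_a+j-2\mu)|=|(p_a-\mu)^2-(j-\mu)^2|$. By (\ref{contraction}) and (\ref{once}), the derivative of $\sum B_j$ has modulus at most
\[
2(1-\gamma)\sum_{i<k}\big((i-\mu)^2+(k-\mu)^2\big)|x_i|^2|x_k|^2+CN\le2(1-\gamma)\Var+CN .
\]
The other terms of $f$ have gradient at most $C\sqrt N$. Hence $2\gamma\Var\le CN+C\sqrt{N\Var}$, and so $\Var\le CN$.

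Let $V=\sum V_j$ and $\nu=\mu(x)+2V(x)$. By Euler's identity,
\begin{equation}\label{eig}
\big(2(k-\nu)x_k\big)_k+\nabla V(x)=O(1/N).
\end{equation}
The two indices of a pair in (\ref{once}) are at least $N/7$ apart, and $\Var=\sum_{i<k}(i-k)^2|x_i|^2|x_k|^2$. So $\sum|B_j|\le C$ and $|\nu-\mu|\le C\sqrt N$. It follows that
\begin{equation}\label{coarse}
\sum_k(k-\nu)^2|x_k|^2\le CN,\qquad\sum_j(j-\nu)^2\|x_{W_j}\|^2\le CN .
\end{equation}

\emph{Step 2: distant zones.} Let $J_a$ be the union of the windows of zone $a$. Put $V^a=\sum_{j\in I_a}V_j$, $X_a=\|x_{J_a}\|$ and $Y_a=\|x_{Z_a}\|$. By homogeneity,
\begin{equation}\label{bihom}
\begin{aligned}
\|\nabla_{J_a}V^a\|&\le C\big(NY_a^2X_a+\sqrt NY_aX_a^2+X_a^3\big),\\
\|\nabla_{Z_a}V^a\|&\le C\big(NY_aX_a^2+\sqrt NX_a^3\big).
\end{aligned}
\end{equation}
Call zone $a$ \emph{near} if $\dist(\nu,I_a)\le N/50$. For a near zone, (\ref{coarse}) gives $Y_a\le C/\sqrt N$, and so $\|\nabla_{J_a}V^a\|\le C$. For any other zone, $X_a\le C/\sqrt N$. If in addition $|p_a-\nu|\ge N/50$, then also $Y_a\le C/\sqrt N$, and $\|\nabla V^a\|\le C/\sqrt N$.

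There remains the case $|p_a-\nu|<N/50$, which occurs for at most one $a$. Take the inner product of (\ref{eig}) with $x_{J_a}$. On $J_a$, the numbers $k-\nu$ have modulus at least $N/10$ and the sign of $-\Delta_j$, $j\in I_a$. The terms $B_j$ have this sign too, because $A_j\succeq0$. The other two zones contribute $O(C)$ to the gradient on $J_a$, since $Z_{a+1}\cap J_a=\emptyset$. Thus
\[
NX_a^2\le CX_a+C\sqrt NX_a^3,
\]
which improves the bound to $X_a\le C/N$. By (\ref{bihom}), $\|\nabla_{Z_a}V^a\|\le C/N$ and $\|\nabla_{J_a}V^a\|\le C$.

In summary, $\|\nabla_{J_a}V^a\|\le C$ for every $a$. On the set $\mathcal M=\{k:|k-\nu|\le N/20\}$, the zones that are not near contribute only $O(C/\sqrt N)$ to (\ref{eig}).

\emph{Step 3: elimination.} Let zone $a$ be near, with sign $\sigma$. Then $Z_a$ is disjoint from $\mathcal M$. Put $\Delta=p_a-\nu$ and $v=\sqrt{|\Delta|}\,x_{Z_a}$.

Let $\mathbf A(x)$ be the block diagonal matrix whose block is $\sum A_j(x)$, summed over the $j\in I_a$ that use this block. Let $\mathbf b(x)$ be the vector whose corresponding block is $\sum\|x_{W_j}\|^2x_jb_j$. Disjointness of the windows in each sum gives
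\[
0\preceq\mathbf A(x)\preceq(1-\gamma)\|x\|^2I,\qquad\|\mathbf b(x)\|\le K\|x\|^3 .
\]
Consequently, the function
\[
\Psi^a(x)=\sigma\Big(\sum_{j\in I_a}c_j\|x_{W_j}\|^2|x_j|^2-\mathbf b^*(I-\mathbf A)^{-1}\mathbf b\Big)
\]
has first and second derivatives bounded by $K$ on the unit ball.

By (\ref{coarse}), replacing each $\Delta_j$ by $\Delta$ changes $\nabla_{Z_a}V^a$ by $O(C)$ and $\nabla_{J_a}V^a$ by $O(C/\sqrt N)$. Dividing the rows $Z_a$ of (\ref{eig}) by $2\sigma\sqrt{|\Delta|}$, we obtain
\[
(I-\mathbf A(x))v+\mathbf b(x)=O(C/\sqrt N).
\]
Substitution of $v$ gives $\nabla_{J_a}V^a=\nabla\Psi^a+O(C/\sqrt N)$. Let $\Psi$ be the sum of the $\Psi^a$ over the near zones. Then
\begin{equation}\label{reduced}
\big(2(k-\nu)x_k\big)_{k\in\mathcal M}+\nabla_{\mathcal M}\Psi(x)=O(C/\sqrt N).
\end{equation}

\emph{Step 4: fine concentration.} By (\ref{reduced}), $\sum_{\mathcal M}(k-\nu)^2|x_k|^2\le K$. Together with (\ref{coarse}), this shows that $1-\|x_{\mathcal J}\|^2\le K/P^2$, which proves the first two assertions. Since $\nabla\Psi$ is $K$-Lipschitz, the rows $\mathcal J$ of (\ref{reduced}) hold at $\hat x$ with an error $K/P$.

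Finally, if $j\in\mathcal J$, then $W_j\supseteq\mathcal J$, and no other window that uses the same block meets $\mathcal J$. On the unit sphere of $\C^{\mathcal J}$, this block of $I-\mathbf A$ is therefore $Q_j$, and this block of $\mathbf b$ is $x_jb_j$. All other blocks of $\mathbf b$ vanish. So $\mu+\Psi=\tilde f_0$ on that sphere.
\end{proof}

Next we treat the two extreme circles. Near the first one, write $x=(\sqrt{1-\|x'\|^2}\,e^{\ii\theta},x')$.

\begin{lemma}\label{lem:ends}
There is a polynomially bounded $K_1$, independent of $P$ and $N$, with the following property. If $\|x'\|\le1/K_1$ and $\varepsilon'=\|\grad f(x)\|\le1/N$, then $x$ is within $KN\varepsilon'$ of a point with $x'=0$ and $\theta\in\frac\pi2\mathbb Z$. These points are critical, of indices $0$ and $1$, and their inverse Hessians have norm at most $KN$. The same holds at the circle $|x_N|=1$, with indices $n-2$ and $n-1$.
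\end{lemma}

\begin{proof}
Let $\|x'\|_*^2=\sum_k(k-1)|x_k|^2=\mu-1$. In every $V_j$, freeze the factors $A_j(x)$ and $\|x_{W_j}\|^2$ at a point $\tilde x$. Then $\mu+V-1$ becomes a quadratic form $q_{\tilde x}(x')$. All indices in the sets $Z_a$ have weight $k-1\ge N/7$. Using disjointness as in Step 3, we get
\[
\big|q_{\tilde x}(x')-\|x'\|_*^2\big|\le K\|\tilde x\|^2\|x'\|_*^2 .
\]
By polarization, the gradient of $q_{\tilde x}(x')$ in $\tilde x$ is at most $K\|x'\|_*^2$ on the unit ball.

Suppose that $\tilde x$ lies on the first circle. Only the terms with $j\le P+1$ survive, and they use different blocks. The weights on the block of $z_j$ lie between $\Delta_j$ and $2\Delta_j$. With $v=\sqrt{\Delta_j}z_j$, the contribution of $(x_j,z_j)$ is therefore at least
\[
\big(j-1+\tilde h_j(\tilde x)\big)|x_j|^2+\big(v+x_jQ_j^{-1}b_j\big)^*Q_j\big(v+x_jQ_j^{-1}b_j\big).
\]
Here $|\tilde h_j(\tilde x)|\le\eta$, because $h_j(\tilde x)=0$. Hence $q_{\tilde x}(x')\ge\|x'\|_*^2/K$.

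Now scale $x'$ with $\theta$ fixed. If $\|x'\|\le1/K_1$ with $K_1$ large, then
\[
x'\cdot\nabla_{x'}f\ge\big(2/K-K\|x'\|-O(1/N)\big)\|x'\|_*^2\ge\|x'\|^2/K .
\]
The left side is at most $2\varepsilon'\|x'\|$, so $\|x'\|\le K\varepsilon'$. Also,
\[
\partial_\theta f=-\frac{1-\|x'\|^2}N\sin2\theta+O\big(KN\|x'\|^2\big),
\]
which gives $|\sin2\theta|\le KN\varepsilon'$. At the stated points the Hessian is block diagonal. It equals $\pm2/N$ in $\theta$ and is at least $I/K$ in $x'$.

For the last circle, apply the same argument to $N-f$ with the weights $N-k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Let $\|\grad f(x)\|\le1/N$, and take $\mathcal J$ and $\hat x$ from Lemma \ref{lem:local}. On the sphere of $\C^{\mathcal J}$, Lemma \ref{lem:inverse} gives
\begin{equation}\label{final}
\|\grad f_0(\hat x)\|\le3\eta\Big(\sum_{1<j<N}|\hat x_j|^2\Big)^{1/2}+\frac KP\le4\eta .
\end{equation}
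By the choice of $\rho$, we have $2\sqrt{\Var(\hat x)}\le1/5$. So $|\hat x_j|^2\ge0.96$ for the integer $j$ nearest to $\mu(\hat x)$. Lemma \ref{lem:local} gives $|j-\nu|\le K$. Therefore $\mathcal J$ contains all indices of $[N]$ within $L$ of $j$.

Suppose that $1<j<N$. The derivative of $x$ with respect to $(t,y,u)$ has norm at most $4$. So (\ref{normal}) and (\ref{final}) give $\|\nabla E\|\le16\eta/\rho^2<1/K_0$. By Lemmas \ref{lem:stair} and \ref{lem:circuit}, the point $\hat x$ reveals a solution. We can try all intervals $\mathcal J$ and check each candidate in polynomial time.

Suppose that $j=1$; the case $j=N$ is the same. Then $f_0=\mu$ near $\hat x$, and $\Var(\hat x)\ge0.96\|\hat x'\|^2$. The first inequality in (\ref{final}) gives $\|\hat x'\|\le K/P$. Hence $\|x'\|\le K/P\le1/K_1$, and Lemma \ref{lem:ends} applies.

Finally, multiply the quadratic terms of $f$ by $\|x\|^{m-2}$ and the quartic terms by $\|x\|^{m-4}$. Divide by a polynomially bounded $\Lambda_0$, so that the result is $\frac1m\A x^m$ with $\|\A\|\le1/2$. Then $F=\grad f/\Lambda_0$, and the theorem holds with $\Lambda=KN\Lambda_0$.
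\end{proof}

\begin{theorem}\label{th:five}
For every even $m\ge4$, the problem ${\rm Z}(5)$ is PPAD-complete.
\end{theorem}

\begin{proof}
Membership is Proposition \ref{prop:in}. Take $\A$ from Theorem \ref{th:hard}, and choose an inverse polynomial $\varepsilon$ with $2\varepsilon\le1/\Lambda$ and $4\Lambda\varepsilon<c_m\sqrt\varepsilon$. Let $\A'$ be any rational symmetric tensor within $\varepsilon$ of $\A$.

The five points of a solution for $\A'$ have residual at most $2\varepsilon$ for $\A$. By their separation, no two of them lie within $2\Lambda\varepsilon$ of the same pair $\pm v^i$. So one of them yields a solution of 2D-Brouwer.
\end{proof}

\begin{corollary}\label{cor:smoothed}
Fix an even $m\ge4$, and let $\mathcal G$ be a standard Gaussian element of $\mathbb S^{[m,n]}$. Suppose that a randomized algorithm has the following property for all $n\ge5$, $\|\A\|\le1$ and $\varsigma\in(0,1)$. Given $\A+\varsigma\mathcal G$, with probability at least $1/2$ it returns points within $\varsigma$ of the eigenvectors of five distinct eigenpairs, in a number of bit operations polynomial in $n$ and $1/\varsigma$. Then every problem in PPAD has a randomized polynomial time algorithm.
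\end{corollary}

\begin{proof}
Take $\A$ from Theorem \ref{th:hard}, and let $r$ be a small constant multiple of $1/\Lambda$. Choose an inverse polynomial $\varsigma$ so that $M\varsigma+\|\varsigma\mathcal G\|<r/(4\Lambda)$ with probability at least $0.9$.

On this event, part (i) and Taylor's formula show that the perturbed tensor has at most one eigenvector within $r$ of each $v^i$. So one returned point has distance more than $r/2$ from all $\pm v^i$. Its residual for $\A$ is below $r/(4\Lambda)$, and part (ii) gives a solution. Solutions can be checked, so repetition amplifies the success probability.
\end{proof}

\section{Conclusion}\label{sec:con}

Of the $n$ eigenpairs that every symmetric tensor of even order $m\ge4$ possesses, four can be found in polynomial time by a globalized feasible Newton method, and finding five is PPAD-complete. The obstruction is present at inverse polynomial accuracy and on balls of tensors of inverse polynomial radius. It applies equally to line searches, random restarts, deflation and homotopy. By Theorem \ref{th:hard}, finding even one eigenvector of index between $2$ and $n-3$ is PPAD-hard.

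The polynomial bounds above are large, and we do not claim that Algorithm \ref{alg} is competitive in practice. Our results also leave open how many eigenpairs can be found in polynomial time for a purely Gaussian tensor.

\end{document}
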